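\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumerate,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\jw}{\mathrm{j}\omega}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sJ}{\mathsf{J}}

\title{\bf Sharp Regret Bounds for Inverse Linear-Quadratic Differential Games: How Close to Nash Can a Stabilizing Profile Be Made?}
\author{Claude}
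\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear-quadratic differential game with given control weights and no state--control cross terms, a stabilizing linear profile that violates a player's circle criterion is Nash for no positive semidefinite state weights. This paper determines how close to Nash a leader can bring it. A player's regret is the least $\eps$ such that, from every initial state, following the profile costs at most $1+\eps$ times as much as any stabilizing deviation. Let $n$ be the state dimension and $M\ge1$ the peak of the player's sensitivity function. We prove that the infimal regret over all state weights lies between $\sinh^2(\frac{1}{2n}\log M)$ and $2(M-1)$, and that both bounds are sharp. We then let the leader also penalize the $d$ states of a stable linear filter driven by the shared state, with regret measured over all initial states of plant and filter. No such filter removes a violation exactly, yet every stabilizing profile can be made $\eps$-Nash for every $\eps>0$. The player's infimal regret is $(\cD^2+o(1))/(4d^2)$, where $\cD=\arcosh M$ for one input and $\cD$ is given by a frequency-domain formula for several inputs. The results extend to control weights chosen by the leader. If all players have scalar inputs, or if their actuators are linearly independent, a single filter achieves the asymptotic rate of the most demanding player for the whole game.
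\end{abstract}

\section{Introduction}

Linear-quadratic differential games are the standard model of self-interested players who steer a shared state, and their feedback Nash equilibria are described by coupled Riccati equations \cite{basar,engwerda}. The inverse problem starts from the strategies and asks for the costs. It arises when an observer wants to explain behavior \cite{inga} and when a leader wants to produce it through prices \cite{ratliff}.

For one player with one input, Kalman \cite{kalman} solved the inverse problem with the circle criterion, which says that the sensitivity function has modulus at most one. Fujii and Narazaki \cite{fujii} treated several inputs. Huang, Zhang, and Zhu \cite{hzz} carried the criterion over to games. In their formulation a leader chooses the costs so as to implant a profile, and they observed that penalties on the shared state can replace penalties on other players' actions. Recent work describes the Nash-inducing costs for descriptor systems \cite{kumar} and under multiplicative noise \cite{gunther}.

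These results concern exact equilibria. They do not tell a leader whose profile fails the test whether the players' incentive to deviate can be reduced to one percent of their cost, or must remain overwhelming. One can search numerically for a nearby optimal gain \cite{priess}. In the opposite direction, Sezer and \v{S}iljak \cite{sezer} relate stability margins to a degree of suboptimality when a nominally optimal law is applied to a perturbed plant. We know of no sharp relation between the circle criterion and the least achievable suboptimality of an arbitrary stabilizing gain.

In this paper, we give such a relation. The profile is linear and stabilizing, the costs are nonnegative and quadratic without cross terms, and regret is multiplicative and uniform over initial states. Let $M$ be the peak of a player's sensitivity function, so that the circle criterion reads $M=1$.
\begin{enumerate}
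\item With the static costs of \cite{hzz}, the player's infimal regret $\eps$ satisfies
\[
\sinh^2\frac{\log M}{2n}\le\eps\le2(M-1),
\]
and neither bound can be improved (Theorem \ref{thm:static}).
\item Suppose that the leader may also penalize the state of a stable filter of order $d$, as in frequency-shaped control \cite{gupta}. The circle criterion is still necessary for an exact equilibrium. However, the infimal regret tends to zero for every stabilizing profile, and we compute the limit of $d^2$ times the regret for any number of inputs (Theorem \ref{thm:memory}). For one input and $M>1$, regret $\eps$ is achievable with about $\arcosh(M)/(2\sqrt\eps)$ filter states as $\eps\to0$, and not with asymptotically fewer.
\item Both results extend to free control weights (Corollary \ref{cor:general}). With scalar inputs or independent actuators, one filter serves all players (Proposition \ref{prop:shared}).
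\end{enumerate}
No controllability or genericity assumption is needed.

The contrast between exact and approximate implementation recalls virtual implementation \cite{abreu}, although there it is the outcome that is approximated. Our lower bounds adapt the state-by-state argument behind the error bounds for balanced truncation \cite{enns,glover}. The product bound in Lemma \ref{lem:bound} is a relative of the bounds for balanced stochastic truncation \cite{green,wang}. Our construction cascades Potapov's elementary factors \cite{potapov} on widely separated time scales, a device also used to show that truncation bounds are tight.

\subsection{Notation}
A prime denotes transposition, a star conjugate transposition, and $|\cdot|$ the Euclidean norm. The singular values of a matrix $\Theta$ are $\|\Theta\|=\sigma_1(\Theta)\ge\sigma_2(\Theta)\ge\cdots$, and
\[
\Lambda(\Theta)\coloneqq\sum_k\max\{0,\log\sigma_k(\Theta)\}.
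\]
For $\sJ=\diag(I_m,-I_p)$, a matrix is \emph{$\sJ$-unitary} if $\Theta^*\sJ\Theta=\sJ$. Given unit vectors $a\in\mathbb C^m$ and $c\in\mathbb C^p$, the \emph{hyperbolic rotation} through $\theta$ acts as
$\left[\begin{smallmatrix}\cosh\theta&\sinh\theta\\ \sinh\theta&\cosh\theta\end{smallmatrix}\right]$
on the span of $(a,0)$ and $(0,c)$, and as the identity on the orthogonal complement. It is $\sJ$-unitary and has $\Lambda=|\theta|$. For a Hurwitz matrix $F$, the \emph{Gramian} of $(L,F)$ is $\int_0^\infty e^{F't}L'Le^{Ft}dt$.

\section{Problem Formulation}

The players $i\in\mathcal N=\{1,\dots,N\}$ control the system
\begin{equation}\label{eq:plant}
\dot x=Ax+\sum_{i\in\mathcal N}B_iu_i,\qquad x\in\mathbb R^n,\quad u_i\in\mathbb R^{m_i},
\end{equation}
where $B_i$ has rank $m_i$. A leader wants them to use the profile $u_i=-K_ix$. The following assumption is in force throughout.

\begin{assumption}\label{as:stable}
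The matrix $F\coloneqq A-\sum_iB_iK_i$ is Hurwitz.
\end{assumption}

The leader may keep a record of the shared state in a filter of order $d\ge0$,
\begin{equation}\label{eq:filter}
\dot\xi=E\xi+Gx,\qquad \xi\in\mathbb R^d,\quad E\text{ Hurwitz}.
\end{equation}
The players observe $z=(x,\xi)$, and player $i$ pays
\begin{equation}\label{eq:cost}
J_i=\int_0^\infty\Big(z'Q_iz+\sum_{j\in\mathcal N}u_j'R_{ij}u_j\Big)dt,
\end{equation}
with $Q_i\succeq0$, $R_{ii}\succ0$, and $R_{ij}\succeq0$. For $d=0$ this is the model of \cite{hzz}.

Let $J_i^\dag(z_0)$ be the cost from $z_0$ when everyone follows the profile. Let $J_i^*(z_0)$ be the infimum of $J_i$ over all stabilizing linear feedbacks of $z$ by player $i$, when the others follow the profile.

\begin{definition}[$\eps$-Nash Profile]\label{def:regret}
Player $i$ has \emph{regret at most $\eps$} if
\[
J_i^\dag(z_0)\le(1+\eps)J_i^*(z_0)\qquad\text{for all }z_0\in\mathbb R^{n+d}.
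\]
The profile is \emph{$\eps$-Nash} if this holds for every player.
\end{definition}

\begin{remark}
For $\eps=0$ this is the feedback Nash equilibrium. The definition is unchanged when a cost is rescaled. As usual for feedback equilibria, it covers every state, including those reached after earlier deviations. In particular, the leader cannot reduce regret by adding a large charge on an autonomous mode, since that mode may start at zero.
\end{remark}

We ask how small the leader can make the regret with $d$ filter states, and we seek an answer in terms of \eqref{eq:plant} and the profile alone. Two standard facts are needed.

\begin{theorem}[{\cite{willems}, \cite[Ch.~10]{tsh}, \cite{rantzer}}]\label{thm:known}
\leavevmode
\begin{enumerate}[(a)]
\item Let $(A,B)$ be stabilizable and $Q\succeq0$. The infimum of $\int_0^\infty(x'Qx+|u|^2)dt$ for $\dot x=Ax+Bu$ over stabilizing linear feedbacks is $x_0'Xx_0$, where $X\succeq0$ is the largest symmetric solution of $A'X+XA-XBB'X+Q=0$.
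\item Let $F$ be Hurwitz, $Z(s)=D+C(sI-F)^{-1}B$, and $\Omega$ real symmetric. If $Z(\jw)^*Z(\jw)\prec\Omega$ for all $\omega\in\mathbb R\cup\{\infty\}$, then there is $X\succ0$ such that the form
\[
v'\Omega v-|Cx+Dv|^2-2x'X(Fx+Bv)
\]
is positive definite in $(x,v)$.
\end{enumerate}
\end{theorem}

\section{Main Results}

Fix a player $i$, let the others follow the profile, and write $v=u_i+K_ix$ for the deviation. Then
\begin{equation}\label{eq:dev}
\dot z=\cF z+\cB v,\qquad u_i=v-\cK z,
\end{equation}
where
\[
\cF=\begin{bmatrix}F&0\\G&E\end{bmatrix},\qquad
\cB=\begin{bmatrix}B_i\\0\end{bmatrix},\qquad
\cK=\begin{bmatrix}K_i&0\end{bmatrix}.
\]
Whatever the filter, the transfer function from $v$ to $u_i$ is the \emph{sensitivity function}
\[
S_i(s)=I-K_i(sI-F)^{-1}B_i .
\]
We define its \emph{peak} and its \emph{defect} by
\begin{align}
M_i&\coloneqq\sup_{\omega\in\mathbb R}\|S_i(\jw)\|,\notag\\
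\cD_i&\coloneqq\inf\big\{\tr\arcosh(\Omega^{1/2}):\ \Omega\text{ real symmetric},\ \Omega\succeq S_i(\jw)^*S_i(\jw)\ \forall\omega\in\mathbb R\big\}.\label{eq:defect}
\end{align}
Since $S_i(\infty)=I$, we have $M_i\ge1$, and every feasible $\Omega$ satisfies $\Omega\succeq I$. Moreover, $\|\Omega\|\ge M_i^2$ and $M_i^2I$ is feasible, so
\[
\arcosh M_i\le\cD_i\le m_i\arcosh M_i .
\]
The circle criterion of \cite{hzz} is the condition $M_i=1$, or equivalently $\cD_i=0$.

\subsection{The case $R_{ii}=I$ and $R_{ij}=0$}\label{sec:fixed}

Here the leader chooses only the filter and the state weights. Let $\eps_i(d)$ be the infimum of the regret of player $i$ over all filters of order $d$ and all $Q_i\succeq0$. Define $\theta_i(d)\ge0$ by
\[
\eps_i(d)=\sinh^2\theta_i(d).
\]
We drop the index $i$ in the proofs.

\begin{proposition}\label{prop:cert}
Player $i$ has regret at most $\eps$ if and only if there are matrices $X\succeq0$ and $L$ such that
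\begin{equation}\label{eq:id}
2z'X(\cF z+\cB v)=|v+Lz|^2-|v-\cK z|^2-z'Q_iz\qquad\text{for all }z,v,
\end{equation}
and the Gramian $\Delta$ of $(L,\cF)$ satisfies
\begin{equation}\label{eq:gram}
\Delta\preceq\eps X .
\end{equation}
\end{proposition}

\begin{proof}
Integrating \eqref{eq:id} along a stabilizing deviation gives
\[
J=z_0'Xz_0+\int_0^\infty|v+Lz|^2dt.
\]
Hence $J^*(z_0)\ge z_0'Xz_0$ and $J^\dag(z_0)=z_0'(X+\Delta)z_0$, which proves sufficiency. Conversely, take $X$ from Theorem \ref{thm:known}(a) for the stabilizable pair $(\cF+\cB\cK,\cB)$, and put $L=\cB'X-\cK$. The Riccati equation gives \eqref{eq:id}. Since now $J^*(z_0)=z_0'Xz_0$, Definition \ref{def:regret} gives \eqref{eq:gram}.
\end{proof}

Our first theorem is a quantitative form of the circle criterion in both directions.

\begin{theorem}\label{thm:static}
Let Assumption \ref{as:stable} hold, with $R_{ii}=I$ and $R_{ij}=0$ for $j\ne i$.
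\begin{enumerate}[(a)]
\item For every $d\ge0$,
\[
\eps_i(d)\ge\sinh^2\frac{\log M_i}{2(n+d)}.
\]
\item Without a filter, $\eps_i(0)\le2(M_i-1)$.
\item For $d=0$ both bounds are sharp, already for one player with one input. For all $n\ge1$ and $0<\vartheta<\theta$, there is an example with $n$ states, regret at most $\sinh^2\theta$, and peak at least $e^{2n\vartheta}$. For every $M>1$, there is an example with one state and peak $M$ in which (b) is an equality.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that the regret is at most $\sinh^2\theta$. By Proposition \ref{prop:cert}, Lemma \ref{lem:bound} applies to \eqref{eq:dev} with
\[
C=\begin{bmatrix}-\cK\\Q^{1/2}\end{bmatrix},\qquad D=\begin{bmatrix}I\\0\end{bmatrix}.
\]
Fix $\omega$, let $\Theta$ be the matrix that the lemma provides, and write $\Theta(a,Da)=(w,y)$ for $a\in\mathbb C^m$. The first block of $y$ is $S(\jw)a$. Since $|Da|=|a|$ and $\Theta$ is $\sJ$-unitary, $|w|=|y|$. Therefore $2|y|^2\le2\|\Theta\|^2|a|^2$, and
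\[
\|S(\jw)\|\le\|\Theta\|\le e^{\Lambda(\Theta)}\le e^{2(n+d)\theta}.
\]

(b) Let $\gamma>M$ and $\eps=2(\gamma-1)$. Apply Theorem \ref{thm:known}(b) to $S$ with $\Omega=\gamma^2I$, obtaining $X_0\succ0$. Put $\Pi=-(F'X_0+X_0F)$ and $L_0=B'X_0-K$. The positive form is
\[
(\gamma^2-1)|v|^2-2v'L_0x+x'(\Pi-K'K)x .
\]
Minimizing over $v$ gives
\begin{equation}\label{eq:Pi}
\Pi\succeq K'K+\frac{L_0'L_0}{\gamma^2-1}.
\end{equation}
Define
\[
X=\frac{X_0}{\gamma},\qquad L=B'X-K=\frac{L_0-(\gamma-1)K}{\gamma},\qquad Q=\frac{1+\eps}{\gamma}\Pi-K'K .
\]
Then $Q\succeq0$, because $1+\eps\ge\gamma$. By \eqref{eq:Pi} and the Cauchy--Schwarz inequality,
\[
|Lx|^2\le\frac{(\gamma^2-1)+(\gamma-1)^2}{\gamma^2}\,x'\Pi x=\frac\eps\gamma\,x'\Pi x .
\]
Consequently,
\[
x'Qx+|v-Kx|^2+2x'X(Fx+Bv)=\frac\eps\gamma x'\Pi x+2v'Lx+|v|^2\ge0 .
\]
Integration gives $J^*(x_0)\ge x_0'Xx_0$. On the other hand, $Q+K'K=-(1+\eps)(F'X+XF)$, so $J^\dag(x_0)=(1+\eps)x_0'Xx_0$. The regret is thus at most $\eps$. Let $\gamma\downarrow M$.

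(c) Start from the system with no state and scalar outputs $w=y=v$. Apply Lemma \ref{lem:step} $n$ times with angle $\vartheta$, taking each rate large enough after the previous ones are fixed. This yields a stable system with state $x\in\mathbb R^n$ in which $\frac{d}{dt}|x|^2=w^2-y^2$ and the Gramian of $w$ is less than $\sinh^2\theta\,I$. Both outputs have feedthrough $e^{-2n\vartheta}$, and the zero-frequency gain of $y$ is $\pm1$.

Take $e^{-2n\vartheta}v$ as the new input $v$. The system then has the form $\dot x=Fx+Bv$, $w=v+Lx$, $y=v-Kx$. Put $u=y$ and $A=F+BK$. Proposition \ref{prop:cert} applies with $X=I$, $Q=0$, and $\eps=\sinh^2\theta$, while $|S(0)|=e^{2n\vartheta}$.

For the second example take $F=-1$, $B=1$, and $K=1-M$, so that $S(s)=(s+M)/(s+1)$ has peak $M$. Identity \eqref{eq:id} forces $L=X+M-1>0$. Hence $\Delta=L^2/2$ is positive and at least $2(M-1)X$, and \eqref{eq:gram} gives $\eps\ge2(M-1)$.
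\end{proof}

\begin{remark}
By Theorem \ref{thm:static}, $\eps_i(0)=0$ exactly when the circle criterion holds. Part (a) also describes the robustness of nearly optimal regulators. For one input, $1/M$ is the distance from the Nyquist curve to $-1$. A gain that is within a factor $1+\eps$ of optimal from every initial state therefore has margin at least
\[
\big(\sqrt{1+\eps}+\sqrt\eps\big)^{-2n},
\]
and no better bound holds. A margin independent of the dimension is guaranteed precisely when $\eps=O(n^{-2})$. For example, with $n=50$ a gain that is within one percent of optimal can have margin below $10^{-4}$.
\end{remark}

Part (a) shows that no filter turns a violation of the circle criterion into an exact equilibrium. The next theorem shows that the regret can nevertheless be driven to zero, and determines the optimal rate.

\begin{theorem}\label{thm:memory}
Let Assumption \ref{as:stable} hold, with $R_{ii}=I$ and $R_{ij}=0$ for $j\ne i$. Then
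\begin{align}
\theta_i(d)&\le\frac{\cD_i}{2(d-m_i+1)}&&\text{for every }d\ge m_i,\label{eq:upper}\\
2d\,\theta_i(d)&\ge\cD_i-O\Big(\sqrt{\tfrac{\log d}{d}}\Big)&&\text{as }d\to\infty.\label{eq:lower}
\end{align}
In particular,
\[
\lim_{d\to\infty}4d^2\eps_i(d)=\cD_i^2 .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\theta$ satisfy $\cD<2(d-m+1)\theta$. Take a nearly optimal $\Omega$ in \eqref{eq:defect} and add a small multiple of $I$, so that $\Omega\succ S(\jw)^*S(\jw)$ for all $\omega\in\mathbb R\cup\{\infty\}$. After an orthogonal change of the input coordinates, $\Omega=\diag(\cosh^2\alpha_l)$, where $\alpha_l>0$ and
\[
\vartheta\coloneqq\frac{\alpha_1+\dots+\alpha_m}{2(d-m+1)}<\theta .
\]
Theorem \ref{thm:known}(b) gives $X_0\succ0$ and a positive definite form whose block in $v$ is $\Omega-I=\diag(\sinh^2\alpha_l)$. Completing the square in $v$, we obtain $C_0$ and $Q_0\succ0$ such that
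\begin{equation}\label{eq:balance}
\frac{d}{dt}\,z'Xz=|w|^2-|y|^2-|u|^2-x'Q_0x
\end{equation}
holds with $z=x$, $X=X_0$, and
\[
w=\diag(\cosh\alpha_l)\,v,\qquad y=\diag(\sinh\alpha_l)\,v+C_0x .
\]
The Gramian $\Delta$ of $w$ is zero, so $\Delta\prec\sinh^2\theta\,X$. The term $|y|^2$ is not yet an admissible penalty, because it depends on $v$. We remove this dependence in small steps.

Apply Lemma \ref{lem:step} in channel $l$ with an angle $\beta\in[0,\vartheta]$. This adds one state and preserves \eqref{eq:balance}, with $X$ replaced by $\diag(X,1)$. It replaces $\alpha_l$ by $\alpha_l-2\beta$ in the feedthrough of $(w_l,y_l)$. If the new rate is large enough, it also preserves $\Delta\prec\sinh^2\theta\,X$. Thus $\lceil\alpha_l/(2\vartheta)\rceil$ steps bring $\alpha_l$ to zero. The total number of steps is less than $\sum_l\alpha_l/(2\vartheta)+m=d+1$, and we make it exactly $d$ by adding steps with $\beta=0$.

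At the end $z=(x,\eta)$ with $\eta\in\mathbb R^d$, and the outputs have the form $w=v+Lz$, $y=Cz$. So \eqref{eq:balance} is \eqref{eq:id} with $Q=C'C+\diag(Q_0,0)\succeq0$, and \eqref{eq:gram} holds with $\eps=\sinh^2\theta$.

The added states obey $\dot\eta=E\eta+G_0x+Hv$, where $E$ is triangular and its diagonal entries are the negatives of the rates. Let $B^+$ be a left inverse of $B$ and put $\xi=\eta-HB^+x$. Then
\[
\dot\xi=E\xi+(EHB^++G_0-HB^+F)x,
\]
which is a filter of the form \eqref{eq:filter}. Proposition \ref{prop:cert}, in the coordinates $(x,\xi)$, proves \eqref{eq:upper}.

\smallskip
\emph{Lower bound.} Fix $b\ge0$. Consider any filter of order $d$ and any $Q$ with regret at most $\eps=\sinh^2\theta$, where $2d\theta\le b$. We show that for large $d$,
\begin{equation}\label{eq:uniform}
\cD\le2d\theta+O\Big(\sqrt{\tfrac{\log d}{d}}\Big),
\end{equation}
where the threshold for $d$ and all implied constants depend only on $F$, $m$, and $b$. Taking $b=\cD$ then proves \eqref{eq:lower}.

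Take $X$ and $L$ from Proposition \ref{prop:cert}, and put
\[
T=I-S,\qquad W(s)=I+L(sI-\cF)^{-1}\cB .
\]
We will show that a small multiple of the real matrix $W(d)'W(d)$, with factor $1+o(1)$, is feasible in \eqref{eq:defect}, and then bound its objective value.

By Theorem \ref{thm:static}(a), $M\le e^{(n+1)b}$. The entries of $T$ lie in the finite-dimensional space of strictly proper functions with denominator $\det(sI-F)$. All norms on this space are equivalent, so
\begin{equation}\label{eq:T}
\sup_{\re s\ge0}\Big(|s|\,\|T(s)\|+\Big\|\frac{dT}{ds}(s)\Big\|\Big)=O(1).
\end{equation}

\emph{Step 1: feasibility.} Let $\re s>0$, $a\in\mathbb C^m$, and $z=(sI-\cF)^{-1}\cB a$. The Hermitian form of \eqref{eq:id} gives
\[
2(\re s)\,z^*Xz=|W(s)a|^2-|S(s)a|^2-z^*Qz .
\]
In particular $|S(s)a|\le|W(s)a|$. Also, $\frac{dW}{ds}(s)a=-\int_0^\infty e^{-st}Le^{\cF t}z\,dt$. The Cauchy--Schwarz inequality and \eqref{eq:gram} yield
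\begin{equation}\label{eq:slow}
\Big|\frac{dW}{ds}(s)a\Big|\le\Big(\frac{z^*\Delta z}{2\re s}\Big)^{1/2}\le\frac{\sqrt\eps}{2\re s}\,|W(s)a| .
\end{equation}
Given $\omega$, put $s_\omega=1/d+\jw$ if $|\omega|\le d$, and $s_\omega=d$ otherwise. By \eqref{eq:T}, $\|S(\jw)-S(s_\omega)\|=O(1/d)$. A horizontal segment followed by a vertical one joins $s_\omega$ to $d$ with $\int|ds|/\re s\le2\log d+1$. Since $\sqrt\eps=O(1/d)$, Gronwall's inequality applied to \eqref{eq:slow} gives
\[
|S(s_\omega)a|\le|W(s_\omega)a|\le\big(1+O(\tfrac{\log d}{d})\big)|W(d)a| .
\]
For large $d$ we also have $|a|\le2|S(d)a|\le2|W(d)a|$. Hence there is $\gamma\ge1$ with
\begin{equation}\label{eq:dominate}
S(\jw)^*S(\jw)\preceq\gamma^2\,W(d)'W(d)\quad\text{for all }\omega,\qquad \gamma=1+O\big(\tfrac{\log d}{d}\big).
\end{equation}

\emph{Step 2: the objective value.} Put $\cF_d=\cF-dI$. By \eqref{eq:T}, we can choose $\delta=O(1/d)$ with $\sup_\omega\|T(d+\jw)\|<\delta<1/2$. Apply Theorem \ref{thm:known}(b) to $T(s+d)=\cK(sI-\cF_d)^{-1}\cB$ with $\Omega=\delta^2I$, and divide by $\delta$. This gives $Y\succ0$ such that
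\[
2z'Y(\cF_dz+\cB v)\le\delta|v|^2-\delta^{-1}|\cK z|^2 .
\]
Add \eqref{eq:id}, and use $X\succeq0$ and $|v-\cK z|^2\ge(1-\delta)|v|^2-\delta^{-1}|\cK z|^2$. With $\kappa=\sqrt{1-2\delta}$ we get
\[
2z'(X+Y)(\cF_dz+\cB v)\le|v+Lz|^2-\kappa^2|v|^2 .
\]
Write the difference between the two sides as $|Dv+Cz|^2$. Then $D'D=(1-\kappa^2)I$. The Gramian of $(L,\cF_d)$ is at most $\Delta\preceq\eps(X+Y)$. Lemma \ref{lem:bound} therefore applies to $\cF_d$ and $X+Y$. At $\omega=0$ it gives a $\sJ$-unitary $\Theta$ with $\Lambda(\Theta)\le2(n+d)\theta$ such that $W(d)$ is the upper block of $\Theta\left[\begin{smallmatrix}I\\D\end{smallmatrix}\right]$.

The columns of $D$ are orthogonal and have length $\sqrt{1-\kappa^2}$. Hence $\left[\begin{smallmatrix}I\\D\end{smallmatrix}\right]=\kappa\,\Theta^0\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$, where $\Theta^0$ is a product of $m$ hyperbolic rotations through $\arcosh(1/\kappa)$. So $W(d)/\kappa$ is the upper left block of $\Theta\Theta^0$, and Lemma \ref{lem:lambda} gives
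\[
\sum_{l=1}^m\arcosh\sigma_l\big(W(d)/\kappa\big)\le2(n+d)\theta+m\arcosh(1/\kappa).
\]
By \eqref{eq:dominate}, $\Omega=(\gamma/\kappa)^2W(d)'W(d)$ is feasible in \eqref{eq:defect}. Since $\arcosh(\gamma t)\le\arcosh\gamma+\arcosh t$ for $t\ge1$,
\[
\cD\le2d\theta+2n\theta+m\arcosh(1/\kappa)+m\arcosh\gamma .
\]
The last three terms are $O(1/d)$, $O(1/\sqrt d)$, and $O(\sqrt{\log d/d})$. This proves \eqref{eq:uniform}.
\end{proof}

\begin{remark}
If the constructed filter starts at $\eta=0$, the player pays at most $(1+\eps)x_0'X_0x_0$, where $X_0$ depends on $\Omega$ but not otherwise on $d$. Thus small regret does not require large payments from these states. If only these initial states were counted, the limit in Lemma \ref{lem:step}(c) shows that $m_i$ filter states would already make the regret arbitrarily small. The $d^{-2}$ law is the cost of maintaining the incentive from every state. Note also that the theorem counts states and places no bound on the speed of the filter.
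\end{remark}

\subsection{The general case}

Now let the leader choose all the weights $R_{ij}$ as well. Denote the infimal regret of player $i$ by $\bar\eps_i(d)$. Let $\bar M_i$ and $\bar\cD_i$ be the infima, over $R\succ0$, of the peak and the defect of $R^{1/2}S_iR^{-1/2}$.

\begin{corollary}\label{cor:general}
Under Assumption \ref{as:stable}, Theorem \ref{thm:static}(a),(b) and Theorem \ref{thm:memory} hold with $\bar\eps_i$, $\bar M_i$, $\bar\cD_i$ in place of $\eps_i$, $M_i$, $\cD_i$. In particular, $4d^2\bar\eps_i(d)\to\bar\cD_i^2$.
\end{corollary}

\begin{proof}
As observed in \cite{hzz}, the cross weights only add $\sum_{j\ne i}K_j'R_{ij}K_j$ to the state weight of player $i$, so they may be taken to be zero. If $R_{ii}=R$, the change of input $u_i\mapsto R^{1/2}u_i$ leads to the setting of Section \ref{sec:fixed}, with the same $F$ and with sensitivity $R^{1/2}S_iR^{-1/2}$. Taking infima over $R$ gives every assertion except \eqref{eq:lower}. For that one, use \eqref{eq:uniform} with $b=\bar\cD_i$. Its constants do not depend on $R$.
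\end{proof}

So far the filter has been tailored to one player. Let $\eps(d)$ be the infimum of the $\eps$ for which one filter of order $d$ makes the whole profile $\eps$-Nash with the weights of Section \ref{sec:fixed}. Let $\bar\eps(d)$ be its counterpart with free weights.

\begin{proposition}\label{prop:shared}
Under Assumption \ref{as:stable}, $\eps(Nd)\le\max_i\eps_i(d)$. Hence every stabilizing profile can be made $\eps$-Nash for every $\eps>0$ by penalties on the state and the filter alone. If, in addition, all $m_i=1$ or $[B_1\ \cdots\ B_N]$ has full column rank, then
\[
\eps(d)\le\max_i\sinh^2\frac{\cD_i}{2(d-m_i+1)}\quad\text{for }d\ge\max_im_i,
\qquad
\lim_{d\to\infty}4d^2\eps(d)=\max_i\cD_i^2 .
\]
The same statements hold for the barred quantities.
\end{proposition}

\begin{proof}
Suppose that a linear map $\Psi$ sends the trajectories of one system \eqref{eq:dev} to trajectories of another, with the same $x$ and $v$. If $(X,L,Q)$ satisfies \eqref{eq:id}--\eqref{eq:gram} for the second system, then $(\Psi'X\Psi,L\Psi,\Psi'Q\Psi)$ does so for the first. Running $N$ filters side by side and taking for $\Psi$ the coordinate projections proves the first claim.

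For the second, carry out the construction of Theorem \ref{thm:memory} for all players at once. Each rate only has to be large enough given the earlier ones. We can therefore use the same distinct rates $\lambda_1,\dots,\lambda_d$ for everyone, with no $-\lambda_k$ an eigenvalue of $F$. The left eigenvectors for the eigenvalues $-\lambda_k$ give coordinates $(x,\zeta_{i1},\dots,\zeta_{id})$ for the system of player $i$, in which
\[
\dot\zeta_{ik}=-\lambda_k\zeta_{ik}+b_{ik}'v
\]
for some $b_{ik}\in\mathbb R^{m_i}$.

There are vectors $c_k\in\mathbb R^n$ and scalars $t_{ik}$ with $b_{ik}=t_{ik}B_i'c_k$ for all $i$ and $k$. Under the rank condition we can solve these equations with $t_{ik}=1$. For scalar inputs, any $c_k$ with $B_i'c_k\ne0$ for all $i$ will do. Take the common filter
\[
\dot\xi_k=-\lambda_k\xi_k-c_k'(F+\lambda_kI)x,\qquad k=1,\dots,d .
\]
When only player $i$ deviates, $t_{ik}(\xi_k+c_k'x)$ satisfies the equation of $\zeta_{ik}$. This defines the required map $\Psi$ for each player and proves the upper bound. The limit follows from $\eps(d)\ge\max_i\eps_i(d)$ and Theorem \ref{thm:memory}. For free weights, first normalize each $R_{ii}$ as in Corollary \ref{cor:general}, which preserves both hypotheses on the $B_i$.
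\end{proof}

\begin{remark}
Consider two players with $\dot x=7x+u_1+u_2$ and the profile $u_1=u_2=-4x$. Then
\[
S_i(s)=\frac{s-3}{s+1},\qquad M_i=3,\qquad \cD_i=\arcosh3\approx1.763 .
\]
With static costs, Theorem \ref{thm:static}(a) bounds the regret below by $\sinh^2(\frac12\log3)=1/3$. This is attained by $Q_i=0$, for which $J_i^\dag=8x_0^2$ and $J_i^*=6x_0^2$. By Proposition \ref{prop:shared}, one filter with nine states brings the regret of both players below one percent. By Theorem \ref{thm:static}(a), no filter with at most four states does so. As $d$ grows, $d^2\eps(d)\to(\arcosh3)^2/4\approx0.777$.
\end{remark}

\section{Conclusions}

The amount by which a stabilizing profile violates the circle criterion measures how hard it is to implant. With static quadratic costs, the sensitivity peak gives sharp upper and lower bounds on the infimal regret. With a filter of the shared state, every stabilizing profile can be implanted to any accuracy, and the defect \eqref{eq:defect} determines the leading term of the memory that each player requires. Two questions remain open: the exact constant for a single filter when players with several inputs share actuators, and the best regret when the speed and gain of the filter are also limited.

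\appendix
\section{Lemmas}

\begin{lemma}\label{lem:lambda}
For square matrices of the same size, $\Lambda(\Theta_1\Theta_2)\le\Lambda(\Theta_1)+\Lambda(\Theta_2)$. If $\Theta$ is $\sJ$-unitary with upper left $m\times m$ block $\Theta_{11}$, then $\Lambda(\Theta)=\sum_{l=1}^m\arcosh\sigma_l(\Theta_{11})$.
\end{lemma}

\begin{proof}
We have $e^{\Lambda}=\max_{k\ge0}\sigma_1\cdots\sigma_k$, and each of these products is submultiplicative \cite[Theorem~3.3.4]{horn}. This proves the first claim.

If $\Theta$ is $\sJ$-unitary, then $\sJ(\Theta^*\Theta)\sJ=(\Theta^*\Theta)^{-1}$. Hence $\frac12\log(\Theta^*\Theta)$ anticommutes with $\sJ$ and has the form $\left[\begin{smallmatrix}0&Z^*\\Z&0\end{smallmatrix}\right]$. It follows that $\Lambda(\Theta)=\tr(Z^*Z)^{1/2}$, and that the upper left block of $\Theta^*\Theta$ is $\cosh(2(Z^*Z)^{1/2})$. By $\sJ$-unitarity this block also equals $2\Theta_{11}^*\Theta_{11}-I$. So $\Theta_{11}^*\Theta_{11}=\cosh^2((Z^*Z)^{1/2})$.
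\end{proof}

\begin{lemma}\label{lem:bound}
Let $F$ be a Hurwitz matrix of order $\nu$ and $X\succeq0$. Suppose that
\[
2z'X(Fz+Bv)=|v+Lz|^2-|Dv+Cz|^2-v'(I-D'D)v\qquad\text{for all }z,v,
\]
and that the Gramian $\Delta$ of $(L,F)$ satisfies $\Delta\preceq\sinh^2\theta\,X$, with $\theta\ge0$. Then for each $\omega\in\mathbb R$ there is a $\sJ$-unitary matrix $\Theta$ such that $\Lambda(\Theta)\le2\nu\theta$ and
\[
\begin{bmatrix}I\\D\end{bmatrix}+\begin{bmatrix}L\\C\end{bmatrix}(\jw I-F)^{-1}B=\Theta\begin{bmatrix}I\\D\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Put $\cC=\left[\begin{smallmatrix}L\\C\end{smallmatrix}\right]$ and $P=X+\Delta$. Comparing coefficients gives $XB=\cC'\sJ\left[\begin{smallmatrix}I\\D\end{smallmatrix}\right]$ and
\begin{equation}\label{eq:lyap}
F'X+XF=\cC'\sJ\cC,\qquad F'\Delta+\Delta F=-L'L,\qquad F'P+PF=-C'C .
\end{equation}
We have $\ker X=\ker P\subseteq\ker\Delta$. So $\ker X$ is the unobservable subspace of $(C,F)$. It is invariant under $F$ and annihilated by $C$ and $L$. Passing to the quotient preserves the hypotheses and the transfer function, so we may assume $X\succ0$. Choose coordinates in which
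\[
X=I,\qquad\Delta=\diag(\sinh^2\theta_k),\qquad P=\diag(\cosh^2\theta_k),\qquad0\le\theta_k\le\theta .
\]
Let $F_k$ be the leading $k\times k$ block of $F$, and let $L_k$, $C_k$, $\cC_k$ consist of the first $k$ columns of $L$, $C$, $\cC$. Since $X$, $\Delta$, and $P$ are diagonal, \eqref{eq:lyap} also holds for these truncations.

For all but finitely many $\omega$, all the inverses $\Phi_k=(\jw I-F_k)^{-1}$ exist. For such $\omega$ put
\[
\Theta_0=I,\qquad\Theta_k=I+\cC_k\Phi_k\cC_k'\sJ .
\]
The first equation in \eqref{eq:lyap} gives $\Phi_k+\Phi_k^*+\Phi_k^*\cC_k'\sJ\cC_k\Phi_k=0$, so each $\Theta_k$ is $\sJ$-unitary. The matrix $\Theta=\Theta_\nu$ satisfies the required identity. By Lemma \ref{lem:lambda}, it suffices to prove $\Lambda(\Theta_k\Theta_{k-1}^{-1})\le2\theta_k$.

Only the last row of $(\jw I-F_k)\big(\Phi_k-\diag(\Phi_{k-1},0)\big)$ is nonzero. Hence the columns of $\Phi_k-\diag(\Phi_{k-1},0)$ are multiples of $g=\Phi_ke_k$, where $e_k$ is the last coordinate vector. Consequently,
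\[
\Theta_k\Theta_{k-1}^{-1}=I+h\,q^*\quad\text{for some vector }q,\qquad h=(L_kg,\,C_kg).
\]
Since $F_kg=\jw g-e_k$, the last two equations in \eqref{eq:lyap} give
\[
|L_kg|^2=2\sinh^2\theta_k\,\re g_k,\qquad|C_kg|^2=2\cosh^2\theta_k\,\re g_k .
\]
If $h=0$, there is nothing to prove. Otherwise $h$ is a multiple of $(a\sinh\theta_k,\,c\cosh\theta_k)$ for some unit vectors $a$ and $c$. This vector is $\mathcal Hf$, where $f=(0,c)$ and $\mathcal H$ is a hyperbolic rotation through $\theta_k$. Thus the $\sJ$-unitary matrix $U=\mathcal H^{-1}\Theta_k\Theta_{k-1}^{-1}\mathcal H$ has the form $I+fr^*$. As $\sJ f=-f$,
\[
U^*U-I=rf^*+fr^*+rr^*=\sJ-U^*\sJ U=0 .
\]
So $U$ is unitary, and $\Lambda(\mathcal HU\mathcal H^{-1})\le2\theta_k$. Finally, $\Theta_\nu$ is defined and continuous for all real $\omega$, so the conclusion extends to the exceptional frequencies.
\end{proof}

\begin{lemma}\label{lem:step}
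Consider a stable linear system with state $z$, input $v$, and outputs $w,y\in\mathbb R^m$ that are linear in $(z,v)$. Let $\Delta$ be the Gramian of $w$, so that $\int_0^\infty|w|^2dt=z_0'\Delta z_0$ when $v=0$. Given a channel $l$, an angle $\beta\ge0$, and a rate $\lambda>0$, add a scalar state $\eta$ by
\[
\dot\eta=-\lambda\eta+\sqrt{2\lambda}\,f,\qquad f=y_l\cosh\beta-w_l\sinh\beta .
\]
Put $r=\sqrt{2\lambda}\,\eta-2f$, and define $\tilde w,\tilde y$ by changing only channel $l$:
\[
\tilde w_l=w_l+r\sinh\beta,\qquad\tilde y_l=-(y_l+r\cosh\beta).
\]
The enlarged system is stable and has the following properties.
\begin{enumerate}[(a)]
\item $|\tilde w|^2-|\tilde y|^2=|w|^2-|y|^2+\frac{d}{dt}\eta^2$.
\item The feedthrough of $(\tilde w_l,\tilde y_l)$ is that of $(w_l,y_l)$ multiplied by
$\left[\begin{smallmatrix}\cosh2\beta&-\sinh2\beta\\-\sinh2\beta&\cosh2\beta\end{smallmatrix}\right]$.
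Its zero-frequency gain is that of $(w_l,-y_l)$.
\item As $\lambda\to\infty$, the Gramian of $\tilde w$ converges to $\diag(\Delta,\sinh^2\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stability follows from the triangular structure. Expanding the squares gives
\[
\tilde w_l^2-\tilde y_l^2-(w_l^2-y_l^2)=-r(r+2f)=2\eta\big(-\lambda\eta+\sqrt{2\lambda}\,f\big),
\]
which is (a). The transfer function from $f$ to $r$ is $-2s/(s+\lambda)$. It equals $-2$ at infinity and $0$ at the origin, and substituting these values gives (b).

For (c), let $v=0$. The signals $w$ and $f$ lie in $L^2$, depend linearly on $z_0$, and do not depend on $\lambda$ or $\eta_0$. We have
\[
r(t)=\eta_0\sqrt{2\lambda}\,e^{-\lambda t}+r_\lambda(t),
\]
where $r_\lambda$ is the response of $-2s/(s+\lambda)$ to $f$ from rest. By Plancherel's theorem and dominated convergence, $r_\lambda\to0$ in $L^2$. The function $\sqrt{2\lambda}\,e^{-\lambda t}$ has norm one and tends weakly to zero. Hence $\int_0^\infty|\tilde w|^2dt\to z_0'\Delta z_0+\eta_0^2\sinh^2\beta$ for every $(z_0,\eta_0)$.
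\end{proof}

\end{document}
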